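# MONOMIAL NETS OF LINEAR SIZE

Claude

*Autonomous unpublished manuscript*

We study rules for $I=\int_{[0,1)^d}f(x)\,dx$ that make no error when $f$ is a polynomial on one base $b$ elementary interval of volume $1/N$ and zero elsewhere. These functions span a space whose dimension is of order $N(\log N)^{d-1}$. In degree zero, nets need only $O(N)$ points. In positive degree, the standard constructions use about as many nodes as the dimension, and Owen's locally antithetic monomial nets use $2N^2$ points for degree one when $d=b=2$.

We show that in the plane $O(N)$ nodes suffice for every degree, which is the optimal order. The rule is explicit, and its negative weights can have arbitrarily small total mass. In $d$ dimensions we obtain $O(N(\log N)^{\lceil d/2\rceil-1})$ nodes. For total degree $r$ we also obtain $O(N(\log N)^{\lceil r/2\rceil})$ nodes, with an exponent that does not depend on $d$. In Owen's case, $2N$ equally weighted random points suffice and no fewer will do. From degree two on, linear size with positive weights is impossible in two natural classes of rules.

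**1. Introduction.** Quadrature rules are often designed by choosing a space of functions to integrate exactly. Classical cubature chooses polynomials. Stratified sampling chooses the indicators of the cells of one partition. Haber's locally antithetic sampling [8] combines the two, being exact for functions that are linear in each cell.

A net is stratified on many partitions at once. With $O(N)$ points it integrates the indicator of every elementary interval of volume $1/N=b^{-m}$, whatever its shape. It thus satisfies on the order of $N(\log N)^{d-1}$ independent linear conditions, far more than it has free parameters.

Owen [14] combined nets with local antithetic sampling. His most ambitious scheme, the *monomial net*, is exact for linear functions on all elementary intervals of volume $1/N$ in the plane. It is made by folding a net $m+1$ times and has $2N^{1+\log_b2}$ points. He identified this cost as the likely reason for its poor numerical performance. He also suggested combining nets with other cubature rules. This raises the question of whether the economy of nets survives when constants are replaced by polynomials.

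The spaces involved are the sparse grid spaces of piecewise polynomials [1, 3]. Smolyak's construction [15] and Tchakaloff's theorem [2] both give exact rules with $O(N(\log N)^{d-1})$ nodes. We know of no smaller earlier bound in any positive degree for $d\ge2$. Our results are as follows. In the last three rows, constant factors depending on $b$, $d$ and the degree are omitted.

| Setting | Earlier | This paper |
|---|---|---|
| $d=b=2$, linear, equal weights | $2N^2$ in [14] | $2N$, the minimum |
| $d=2$, any degree | $N\log N$ | $N$, the optimal order |
| any $d$, any degree | $N(\log N)^{d-1}$ | $N(\log N)^{\lceil d/2\rceil-1}$ |
| any $d$, total degree $r$ | $N(\log N)^{d-1}$ | $N(\log N)^{\lceil r/2\rceil}$ |

The main result is the second row. It comes from Richardson extrapolation of Hammersley nets. One fixed set of extrapolation coefficients turns out to remove the whole error, in every elementary interval of every shape.

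Extrapolation of quasi-Monte Carlo rules was introduced by Dick, Goda and Yoshiki [6] and developed by Goda [7]. There it removes the leading terms of a global error expansion and leaves a remainder. Kuperberg [11] and Yoshiki [17] place codes and digital nets on cubature nodes, obtaining exactness for global polynomials or on low-dimensional projections. Kirillov [9] studies minimal planar rules in degree zero. For trigonometric polynomials on a planar hyperbolic cross, Fibonacci lattices give a saving like ours [16].

Section 2 fixes notation. Section 3 settles the case in [14]. Section 4 proves the main result, and Section 5 treats $d$ dimensions. Section 6 proves the obstructions to positive weights. Section 7 states what remains open.

**2. Background and notation.** Throughout, $b\ge2$ is an integer. A *rule* is a functional $Qf=\sum_{i=1}^nw_if(\xi_i)$ with nodes $\xi_i\in[0,1)^d$, possibly repeated, and real weights $w_i$. We write $\|Q\|=\sum_i|w_i|$ and $If=\int f$. The rule is *exact* for $f$ if $Qf=If$.

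2.1. *Nets.* An *elementary interval* of shape $\kappa=(k_1,\dots,k_d)$ is a set
$$B=\prod_{j=1}^d\bigl[t_jb^{-k_j},(t_j+1)b^{-k_j}\bigr)$$
with integers $k_j\ge0$ and $0\le t_j<b^{k_j}$. Its *level* is $k_1+\dots+k_d$.

A $(q,m+q,d)$-net is a list of $b^{m+q}$ points with exactly $b^q$ in each elementary interval of level $m$. Niederreiter [12] proved that for all $b$ and $d$ there is a $q$ for which these nets exist for every $m\ge0$.

2.2. *Monomial nets.* We extend Owen's term to all degrees, dimensions and weights.

DEFINITION 1. Let $V_m^r$ be the span of the functions $p1_B$, where $B$ is an elementary interval of level $m$ and $p$ is a polynomial of degree at most $r$ in each variable. Let $W_m^r\subseteq V_m^r$ be the span obtained when $p$ has total degree at most $r$. A rule exact on $V_m^r$ is a *monomial net of level $m$ and coordinate degree $r$*. A rule exact on $W_m^r$ is one of *total degree $r$*.

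Both spaces increase with $m$. Both have dimension of order $b^mm^{d-1}$, since there are that many intervals of level $m$ and $W_m^0$ contains that many Haar functions, up to constant factors. Every monomial net has at least $b^m$ nodes, because each interval of a given shape must contain one.

2.3. *Hammersley points and scrambling.* For a word $a=(a_1,\dots,a_t)$ of base $b$ digits, let $[a]=\sum_{i=1}^ta_ib^{-i}$ and let $\bar a$ be the reversed word. The Hammersley net consists of the $b^t$ points $([a],[\bar a])$. It is a $(0,t,2)$-net, and its rule is
$$H_tf=b^{-t}\sum_af([a],[\bar a]).$$

For prime $b$, affine striped matrix (ASM) scrambling [13] replaces the digits $a_1,a_2,\dots$ of a coordinate by
$$x_{(i)}=C_i+\sum_{j=1}^ih_ja_j \pmod b,\qquad i\ge1. \tag{1}$$
The $C_i$ are uniform on $\{0,\dots,b-1\}$ and the $h_j$ are uniform on $\{1,\dots,b-1\}$. All are independent, and they are drawn afresh for each coordinate. Every scrambled point is uniformly distributed.

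**3. Folding a single point.** We begin with the case treated in [14].

THEOREM 1. *Let $b$ be prime. With probability one, the ASM scrambled Hammersley net of $b^{m+1}$ points, with equal weights, is a monomial net of level $m$ and total degree one.*

*When $d=b=2$ and $m\ge1$, every monomial net of that level and degree has $n\ge2^{m+1}(m+1)/(m+2)$. If its weights are equal, then $n\ge2^{m+1}$.*

PROOF. We discard the null event that some scrambled expansion ends in an infinite run of the digit $b-1$. Let $B$ have shape $(k,m-k)$. The map (1) is a bijection on prefixes of each length. Membership in $B$ therefore fixes $a_1,\dots,a_k$ and $a_{k+2},\dots,a_{m+1}$, and leaves $a_{k+1}$ free.

Each digit of the first coordinate after the $k$th is a nonconstant affine function of $a_{k+1}$ modulo $b$. So is each digit of the second coordinate after the $(m-k)$th. Every such digit has mean $(b-1)/2$ over the $b$ points in $B$. These points have total weight $b^{-m}$ and their centroid is the center of $B$, which proves exactness.

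For the lower bound, merge repeated nodes. An interval of level $m$ must contain two nodes, unless it has a node at its center. In base 2, the denominators of the center determine the shape, so each node is the center of at most one interval. Summing over the $m+1$ shapes gives
$$(m+1)n\ge2(m+1)2^m-n.$$
This is the first bound, and it exceeds $2^m$. With equal weights, the number of nodes before merging is a multiple of $2^m$, so it is at least $2^{m+1}$. $\square$

In base 2, changing $a_{k+1}$ reflects a point through the center of its interval of shape $(k,m-k)$. These are exactly the $m+1$ reflections used in [14]. Thus the optimal rule results from applying Owen's folds to one uniform random point. His construction folds a whole net, and so produces a union of $2^m$ monomial nets.

**4. Extrapolated Hammersley nets.** Reflection through a center cannot cancel terms of even degree, so a different mechanism is needed for $r\ge2$. For polynomials $p_1,p_2$ in one variable and $\theta,\varphi\in[0,1)$, define
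$$S_t=b^{-t}\sum_{a}p_1([a]+b^{-t}\theta)\,p_2([\bar a]+b^{-t}\varphi), \tag{2}$$
where $a$ runs over the words of length $t$.

LEMMA 1. *Let $u$ and $v$ be words of lengths $k$ and $l$, with $k+l=m$. Let $B$ be the elementary interval of shape $(k,l)$ with lower left corner $([u],[v])$, and put*
$$f(x,y)=p_1\bigl(b^k(x-[u])\bigr)\,p_2\bigl(b^l(y-[v])\bigr)\,1_B(x,y). \tag{3}$$
*Then $H_{m+t}f=b^{-m}S_t$ for all $t\ge0$, with $\theta=[\bar v]$ and $\varphi=[\bar u]$.*

PROOF. A word of length $m+t$ gives a point of $B$ exactly when it has the form $(u,a,\bar v)$. Its reversal is $(v,\bar a,\bar u)$. The coordinates of that point are
$$[u]+b^{-k}\bigl([a]+b^{-t}[\bar v]\bigr)\quad\text{and}\quad[v]+b^{-l}\bigl([\bar a]+b^{-t}[\bar u]\bigr).$$
Substituting them into (3) gives the result. $\square$

The offsets $\theta$ and $\varphi$ depend on $B$ but not on $t$. We next show that $S_t$ obeys a linear recurrence that does not involve the offsets at all.

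Fix integers $r\ge0$ and $\nu\ge1$, and let $D=r(r+2)$. Define $c_0,\dots,c_D$ by
$$R(z)=\prod_{\substack{0\le i,j\le r\\(i,j)\ne(0,0)}}\frac{z-b^{-\nu(i+j)}}{1-b^{-\nu(i+j)}}=\sum_{s=0}^Dc_sz^s. \tag{4}$$

LEMMA 2. *If $p_1$ and $p_2$ have degree at most $r$, then for all $\theta,\varphi\in[0,1)$,*
$$\sum_{s=0}^Dc_sS_{\nu s}=\int_0^1p_1\int_0^1p_2.$$

PROOF. Identify a polynomial of degree at most $r$ with its column of coefficients. Evaluation at $\theta$ is then multiplication by the row $e_\theta=(1,\theta,\dots,\theta^r)$. For a digit $c$, let $A_c$ be the matrix of the map $p\mapsto p((c+\cdot)/b)$. It is upper triangular with diagonal $1,b^{-1},\dots,b^{-r}$. By induction on $t$,
$$p_1([a]+b^{-t}\theta)=e_\theta A_{a_t}\cdots A_{a_1}p_1,\qquad p_2([\bar a]+b^{-t}\varphi)=e_\varphi A_{a_1}\cdots A_{a_t}p_2 .$$

Define a linear map on square matrices of order $r+1$ by
$$\Phi(X)=\frac1b\sum_{c=0}^{b-1}A_cXA_c.$$
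Multiplying the two scalars above and averaging over $a$ gives
$$S_t=e_\theta\,\Phi^t(X_0)\,p_2,\qquad X_0=p_1e_\varphi. \tag{5}$$

Let $E_{ij}$, for $0\le i,j\le r$, be the matrix units. Then $\Phi(E_{ij})$ is a combination of those $E_{i'j'}$ with $i'\le i$ and $j'\ge j$, and the coefficient of $E_{ij}$ is $b^{-i-j}$. Ordering the units by $i-j$ makes $\Phi$ triangular. The characteristic polynomial of $\Phi^\nu$ is therefore a nonzero multiple of $(z-1)R(z)$.

Put $U_t=\sum_sc_sS_{\nu(t+s)}$. By (5) and the Cayley–Hamilton theorem,
$$U_{t+1}-U_t=e_\theta\bigl[\Phi^{\nu t}(\Phi^\nu-1)R(\Phi^\nu)\bigr](X_0)\,p_2=0.$$
Hence $U_0=\lim_tU_t$. The points in (2) are within $b^{-t}$ of a $(0,t,2)$-net in each coordinate, so $S_t\to\int p_1\int p_2$. Since $\sum_sc_s=R(1)=1$, the sequence $U_t$ has the same limit. $\square$

THEOREM 2. *For all $b\ge2$, $m\ge0$, $r\ge0$ and $\nu\ge1$, the rule*
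$$Q_m=\sum_{s=0}^Dc_sH_{m+\nu s} \tag{6}$$
*is a planar monomial net of level $m$ and coordinate degree $r$. It has at most $2b^{\nu r(r+2)}b^m$ nodes, and*
$$\|Q_m\|\le\prod_{s=1}^\infty\left(\frac{1+b^{-\nu s}}{1-b^{-\nu s}}\right)^{s+1}. \tag{7}$$
*The bound (7) is finite, does not depend on $m$ or $r$, and tends to $1$ as $\nu\to\infty$.*

PROOF. The functions (3), with $p_1$ and $p_2$ of degree at most $r$, span $V_m^r$. For each of them, Lemmas 1 and 2 give $Q_mf=b^{-m}\int p_1\int p_2=If$. The number of nodes is $\sum_sb^{m+\nu s}\le2b^{m+\nu D}$.

The roots of $R$ are positive, so its coefficients alternate in sign and $\|Q_m\|=|R(-1)|$. At most $s+1$ pairs in (4) have $i+j=s$, which gives (7). The logarithm of the right side of (7) is $O(b^{-\nu})$. $\square$

Given $\varepsilon>0$, we may choose $\nu$ so that every bounded $f$ satisfies
$$|Q_mf-If|\le(2+\varepsilon)\inf_{g\in V_m^r}\sup|f-g|.$$
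A rule with $O(N)$ nodes thus has error controlled by the best approximation from a space whose dimension is of order $N\log N$.

EXAMPLE. Take $b=2$ and $r=\nu=1$. Then
$$Q_m=\tfrac13\bigl(16H_{m+3}-20H_{m+2}+8H_{m+1}-H_m\bigr).$$
For $p_1(x)=x$ and $p_2(y)=y$, direct calculation gives
$$S_t=\Bigl(\tfrac12+\bigl(\theta-\tfrac12\bigr)2^{-t}\Bigr)\Bigl(\tfrac12+\bigl(\varphi-\tfrac12\bigr)2^{-t}\Bigr)+t\,2^{-t-3}.$$
The last term is the covariance of the two coordinates. It is the reason for the double root of $R(z)=(2z-1)^2(4z-1)/3$, and ordinary Romberg coefficients would not remove it.

REMARK 1. Matrices like $A_c$ are a familiar tool for integrating refinable functions [4]. The argument above applies to any finite-dimensional space of continuous functions on $[0,1]$ that every $A_c$ preserves. In that setting $S_t-\lim S_t$ is a linear recurrent sequence tending to zero. One may therefore form $R$ from the eigenvalues of $\Phi^\nu$ inside the unit disc, counted with multiplicity.

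**5. Monomial nets in $d$ dimensions.** We apply Smolyak's construction [15] to groups of variables. Each group after the first costs one factor of $m$.

LEMMA 3. *Split the variables into $g$ groups. For group $i$, let $U^i_0\subseteq U^i_1\subseteq\cdots$ be spaces of functions of its variables. Suppose that $Q^i_l$ is exact on $U^i_l$, has at most $Cb^l$ nodes, and satisfies $\|Q_l^i\|\le C$.*

*Then there is a rule $Q$ that is exact for every product $f_1\cdots f_g$ with $f_i\in U^i_{m_i}$ and $\sum_im_i\le m$. It has at most $(2C)^g(m+1)^{g-1}b^m$ nodes, and $\|Q\|\le(2C)^g(m+1)^{g-1}$.*

PROOF. Let $\Delta^i_l=Q^i_l-Q^i_{l-1}$, with $Q^i_{-1}=0$, and put
$$Q=\sum_{l_1+\dots+l_g\le m}\Delta^1_{l_1}\otimes\dots\otimes\Delta^g_{l_g}.$$
We have $\Delta^i_lf_i=0$ for $l>m_i$. Every index with $l_i\le m_i$ for all $i$ occurs in the sum. Hence $Q(f_1\cdots f_g)=\prod_iQ^i_{m_i}f_i=\prod_i\int f_i$.

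Summing over $l_g$ first writes $Q$ as at most $(m+1)^{g-1}$ terms of the form
$$\Delta^1_{l_1}\otimes\dots\otimes\Delta^{g-1}_{l_{g-1}}\otimes Q^g_{m-l_1-\dots-l_{g-1}}.$$
Each has at most $(2C)^gb^m$ nodes and norm at most $(2C)^g$. $\square$

In the next two theorems $m\ge1$, and implied constants depend only on $b$, $d$ and $r$.

THEOREM 3. *There is a monomial net $Q$ of level $m$ and coordinate degree $r$ in $[0,1)^d$ with $O(b^mm^{\lceil d/2\rceil-1})$ nodes and $\|Q\|=O(m^{\lceil d/2\rceil-1})$.*

PROOF. Group the variables in pairs, and use (6) for each pair. If one variable is left over, use the $(r+1)$-point Gauss rule on each interval of length $b^{-l}$. A monomial times the indicator of an elementary interval of level $m$ factors over the groups, with levels adding up to $m$. Now apply Lemma 3 with $g=\lceil d/2\rceil$. $\square$

A monomial of low total degree involves few variables. All its other variables can form a single group, served by an ordinary net. Different monomials need different groupings, so we first separate them by differentiation. Derivatives below are taken from the right in each variable.

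THEOREM 4. *There is a monomial net of level $m$ and total degree $r$ in $[0,1)^d$ with $O(b^mm^{\lceil r/2\rceil})$ nodes.*

*There is also a formula exact on $W_m^r$ that uses $O(b^mm^{\lceil r/2\rceil})$ values of $f$ and of its derivatives of order at most $r$, with coefficients of absolute sum $O(m^{\lceil r/2\rceil})$.*

PROOF. Fix a multi-index $\alpha$ with $|\alpha|\le r$. Divide the variables with $\alpha_j>0$ into at most $\lceil r/2\rceil$ groups of size one or two, and treat them as in Theorem 3. Put the remaining variables, if any, into one further group. For that group, take $U_l$ to be the span of the indicators of level $l$, and use the nets of Section 2.1.

Lemma 3 gives a rule $Q^\alpha$ that is exact for $x^\alpha1_B$ whenever $B$ has level $m$. It has $O(b^mm^{\lceil r/2\rceil})$ nodes and norm $O(m^{\lceil r/2\rceil})$.

Next define
$$(L_\alpha f)(x)=\sum_{|\beta|\le r-|\alpha|}\frac{(-x)^\beta}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}f(x).$$
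Let $f=p1_B$ with $p=\sum_{|\alpha|\le r}p_\alpha x^\alpha$. Since $B$ is half open, $\partial^\beta f=(\partial^\beta p)1_B$ everywhere. Taylor's formula for $\partial^\alpha p$, centered at $x$ and evaluated at $0$, gives $L_\alpha f=p_\alpha1_B$. Therefore
$$\sum_{|\alpha|\le r}Q^\alpha(x^\alpha L_\alpha f)=\sum_{|\alpha|\le r}p_\alpha\int_Bx^\alpha\,dx=If. \tag{8}$$
By linearity, the left side of (8) is the formula in the second claim.

Every $f\in W_m^r$ is a single polynomial on each elementary interval of shape $(m,\dots,m)$. By interpolation, any derivative of $f$ at a node is a fixed linear combination of $(r+1)^d$ values of $f$ in the interval of that shape containing the node. Substituting these combinations into (8) proves the first claim. $\square$

In particular, piecewise quadratics need only $O(N\log N)$ nodes in every dimension. The final substitution can create large weights, and we claim no norm bound for the resulting rule.

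**6. Positive weights.** Theorem 1 uses equal weights, and in Theorem 2 the negative weights can have arbitrarily small total mass. We now show that for degree two they cannot be avoided in two classes of planar rules.

6.1. *Digital nets.* By a binary digital net we mean a list of points indexed by $a\in\mathbb F_2^M$, each of whose binary digits is an affine function of $a$. This includes digitally shifted and matrix scrambled nets. The following argument is a version of Rao's bound for orthogonal arrays.

PROPOSITION 1. *If an equally weighted binary digital net in the plane is a monomial net of level $m$ and total degree two, then $n\ge\lfloor m/2\rfloor2^m$.*

PROOF. Let $\chi_i=(-1)^{x_{(i)}}$, where $x_{(i)}$ is the $i$th digit of the first coordinate. Up to sign, each $\chi_i$ is a character of $\mathbb F_2^M$. Exactness for indicators of shape $(m,0)$ makes $\chi_1,\dots,\chi_m$ independent. We have
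$$(x-1/2)^2=\sum_{i,j\ge1}2^{-i-j-2}\chi_i\chi_j.$$
The terms with an index above $m$ have coefficients summing to at most $2^{-m-1}$. If $i<j\le m/2$, then $2^{-i-j-1}>2^{-m-1}$. The nontrivial character $\pm\chi_i\chi_j$ therefore has a nonzero coefficient.

The intervals of shape $(0,m)$ correspond to the cosets of a subgroup $G$ of order $n2^{-m}$. By exactness, $(x-1/2)^2$ has the same mean on every coset. So no nontrivial character with a nonzero coefficient is constant on $G$. It follows that $\chi_1,\dots,\chi_{\lfloor m/2\rfloor}$ give distinct characters of $G$, and $|G|\ge\lfloor m/2\rfloor$. $\square$

6.2. *Repetitive rules.* The second class allows arbitrary real nodes and unequal weights. Write $(x_i,y_i)$ for the nodes and $\{\cdot\}$ for the fractional part. A *strip* is an elementary interval of shape $(0,l)$.

DEFINITION 2. A planar rule is *$K$-repetitive at level $m$* if both of the following hold.

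1. Each elementary interval of level $m$ contains at most $K$ nodes.
2. For $0\le l\le m$, the pair $(w_i,\{b^{m-l}x_i\})$ takes at most $K$ values among the nodes of each strip of height $b^{-l}$.

The second condition says that the same few horizontal offsets and weights recur all along a strip. By Lemma 1 and equation (1), the rules of Theorems 1 and 2 are $K$-repetitive with $K$ independent of $m$. So is any linear combination of boundedly many of them.

THEOREM 5. *For every $b$ and $K$ there is an $m_0$ with the following property. If $m\ge m_0$, then no rule with positive weights that is $K$-repetitive at level $m$ is a monomial net of level $m$ and total degree two.*

PROOF. Suppose that such rules exist for infinitely many $m$.

*Step 1: the state of a strip.* Let $J$ be a strip of height $b^{-l}$, and put $k=m-l$. List the values of $(b^mw_i,\{b^kx_i\})$ in $J$, repeating an entry if necessary, as $(\omega_1,v_1),\dots,(\omega_K,v_K)$. Positivity and exactness for indicators give $0<\omega_i\le1$. We obtain a point $z(J)=(\omega,v)\in[0,1]^{2K}$ with three properties.

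(a) Suppose that $l<m$ and that $J'\subset J$ is a strip of height $b^{-l-1}$. We have $\{b^{k-1}x\}=(c+\{b^kx\})/b$ for some digit $c$. Hence $z(J')=Tz(J)$ for some $T$ in the finite set $\mathcal T$ of maps
$$(\omega_i,v_i)_{i\le K}\mapsto\bigl(\omega_{\sigma(i)},(\epsilon_i+v_{\sigma(i)})/b\bigr)_{i\le K}.$$
Here $\sigma$ maps $\{1,\dots,K\}$ into itself and the $\epsilon_i$ are digits.

(b) For each $i\le K$, choose an interval of shape $(k,l)$ in $J$ that contains a node with the pair $(\omega_i,v_i)$. The rule is exact for $\{b^kx\}^2$ on that interval. Adding these $K$ equations shows that $z(J)$ is a zero of one of the finitely many polynomials
$$F(\omega,v)=\sum_{i=1}^Kn_i\omega_iv_i^2-\frac K3,\qquad n_i\in\{1,\dots,K^2\}. \tag{9}$$

(c) Let $\psi\ge0$ be continuous on $[0,1]$, with modulus of continuity $\eta$. Exactness for indicators of shape $(m,0)$ gives
$$\sum_iw_i\psi(\{b^kx_i\})\ge\int_0^1\psi-\eta(b^{-l}).$$
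Each strip contains at most $Kb^k$ nodes. For a uniformly chosen strip of height $b^{-l}$, it follows that
$$\int_0^1\psi\le K\,\mathbb E\sum_{i=1}^K\omega_i\psi(v_i)+\eta(b^{-l}). \tag{10}$$

*Step 2: a stationary limit.* Let $J_0\supset\dots\supset J_m$ be the strips containing a uniform random point, and put $J_l=J_m$ for $l>m$. Choose $\lambda$ independently and uniformly from $\{0,\dots,m\}$. The sequence $(z(J_{\lambda+j}))_{j\ge0}$ takes values in a compact metric space. Shifting it changes its law by at most $1/(m+1)$ in total variation.

Along a subsequence of $m$, it therefore converges in law to a stationary sequence $(z_j)_{j\ge0}$. The conditions in (a) and (b) are closed. So, almost surely, $z_{j+1}\in\mathcal Tz_j$ for all $j$, and $z_0$ is a zero of some polynomial (9).

Write $z_0=(\omega,v)$ and let $\mu=\mathbb E\sum_i\omega_i\delta_{v_i}$. Since $\lambda\to\infty$ in probability, (10) shows that Lebesgue measure is at most $K\mu$. We obtain a contradiction by proving that $\mu$ is concentrated on the rationals.

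*Step 3: recurrence of algebraic relations.* Let $\mathcal I(z)$ be the ideal of polynomials with rational coefficients that vanish at $z$. By Hilbert's basis theorem there are only countably many such ideals. The set of $z$ with a given ideal is Borel. By Poincaré's recurrence theorem, almost surely $\mathcal I(z_j)=\mathcal I(z_0)$ for some $j\ge1$.

Fix such an outcome. Then $z_j=Tz_0$, where $T$ is a composition of maps from $\mathcal T$. It has the form
$$T(\omega,v)=(\Pi\omega,\ \gamma+\rho\Pi v).$$
Here $\gamma$ is a rational vector, $\rho\in(0,1)$ is rational, and $(\Pi v)_i=v_{\sigma(i)}$ for some map $\sigma$ of $\{1,\dots,K\}$ into itself.

A rational polynomial $P$ vanishes at $z_0$ exactly when it vanishes at $Tz_0$. Applying this to $P\circ T^s$ gives, by induction,
$$\mathcal I(T^sz_0)=\mathcal I(z_0),\qquad s\ge0. \tag{11}$$
Some power of $\sigma$ is idempotent. Replacing $T$ by that power preserves its form and (11), so we may assume that $\Pi^2=\Pi$. Then for $s\ge1$,
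$$T^sz_0=(\Pi\omega,\ v^*+\rho^su),\qquad v^*=\gamma+\frac{\rho\,\Pi\gamma}{1-\rho},\qquad u=\Pi v-\frac{\Pi\gamma}{1-\rho}.$$
The vector $v^*$ is rational.

*Step 4: positivity.* Choose $F$ in (9) with $F(z_0)=0$. By (11), the polynomial $\tau\mapsto F(\Pi\omega,v^*+\tau u)$ vanishes at $\tau=\rho^s$ for every $s\ge1$. It is therefore zero, and its coefficient of $\tau^2$ gives
$$\sum_in_i(\Pi\omega)_iu_i^2=0.$$
All terms are nonnegative, so $(\Pi\omega)_iu_i=0$ for each $i$.

The rational polynomials $\omega_i(v_i-v_i^*)$ thus vanish at $Tz_0$. By (11) they vanish at $z_0$. Hence, almost surely, $v_i$ is rational whenever $\omega_i>0$. So $\mu$ is concentrated on the rationals, which is the required contradiction. $\square$

**7. Discussion.** In the plane, polynomial exactness on elementary intervals of all shapes costs only a constant factor more than exactness on one shape. For degree one in base 2, reflections attain the exact minimum among equal weight rules. For higher degree, extrapolation takes the place of reflection. In every dimension $d\ge2$ and every degree, the number of nodes needed is a vanishing fraction of the dimension of the space integrated.

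Three questions are not settled here.

First, for $d\ge3$ we have no lower bound beyond order $N$. We do not know whether the logarithms in Theorems 3 and 4 are necessary.

Second, Section 6 does not cover all positive rules. We conjecture that every positive planar monomial net of total degree two has $n/N\to\infty$.

Third, the rules of Sections 4 and 5 are deterministic, and their constants grow quickly with $r$. We do not know whether linear size, arbitrary degree and unbiasedness can be had together. Our results concern exactness and do not improve the root mean squared error rates of Dick's higher order scrambled nets [5].

## REFERENCES

[1] ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

[2] BAYER, C. and TEICHMANN, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* **134** 3035–3040.

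[3] BUNGARTZ, H.-J. and GRIEBEL, M. (2004). Sparse grids. *Acta Numer.* **13** 147–269.

[4] DAHMEN, W. and MICCHELLI, C. A. (1993). Using the refinement equation for evaluating integrals of wavelets. *SIAM J. Numer. Anal.* **30** 507–537.

[5] DICK, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Ann. Statist.* **39** 1372–1398.

[6] DICK, J., GODA, T. and YOSHIKI, T. (2019). Richardson extrapolation of polynomial lattice rules. *SIAM J. Numer. Anal.* **57** 44–69.

[7] GODA, T. (2018). Richardson extrapolation allows truncation of higher order digital nets and sequences. arXiv:1805.09490.

[8] HABER, S. (1967). A modified Monte-Carlo quadrature. II. *Math. Comp.* **21** 388–397.

[9] KIRILLOV, K. A. (2014). On minimal cubature formulas exact for Haar polynomials of low degrees in the two-dimensional case. *J. Sib. Fed. Univ. Math. Phys.* **7** 318–323.

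[10] KRITZINGER, R. and PILLICHSHAMMER, F. (2018). Digital nets in dimension two with the optimal order of $L_p$ discrepancy. arXiv:1804.04891. (Studies the discrepancy of nets closely related to those of Theorem 1, with the binary striped matrix applied to one coordinate.)

[11] KUPERBERG, G. (2006). Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.* **44** 897–907.

[12] NIEDERREITER, H. (1988). Low-discrepancy and low-dispersion sequences. *J. Number Theory* **30** 51–70.

[13] OWEN, A. B. (2003). Variance with alternative scramblings of digital nets. *ACM Trans. Modeling and Computer Simulation* **13** 363–378.

[14] OWEN, A. B. (2008). Local antithetic sampling with scrambled nets. *Ann. Statist.* **36** 2319–2343.

[15] SMOLYAK, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

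[16] TEMLYAKOV, V. (2018). *Multivariate Approximation.* Cambridge Univ. Press.

[17] YOSHIKI, T. (2026). Digital nets on cubature nodes: Inheriting cubature accuracy on low-dimensional projections. arXiv:2607.17080.
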